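# Undecidability of Size-Independent Distributed $\mathcal H_2$ Optimal Control on Sparse Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the $\mathcal H_2$ cost per agent of identical linear agents coupled by a static diffusive state feedback protocol. Riccati-based designs bound this cost by a computation whose size does not depend on the number of agents. We ask whether such bounds can be made nonconservative. We first show that every polynomial average of the Laplacian eigenvalues of large $d$-regular graphs is, after an affine rescaling and to any prescribed accuracy, the globally optimal cost per agent for suitable agent dynamics. We then prove that two problems are undecidable for every fixed $d\ge3$. The first is to meet a given cost per agent on all connected networks with degree at most $d$ and weights at most one. The second is to meet it on large networks by choosing graph, weights and gain, under a budget of $d/2$ links per agent and a normalized total weight. Neither optimal cost can be computed to arbitrary accuracy. The agents consist of integrators and stable first-order filters, and their dimension is part of the input. The proof uses the undecidability of subgroup tests due to Bowen, Chapman, Lubotzky and Vidick.

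## 1. Introduction

A central aim of distributed control is to guarantee the performance of a large network by a computation at the level of one agent. For identical linear agents, the network decouples into one small system for each Laplacian eigenvalue. These systems share a single gain, so the optimal control problem is non-convex.

Several suboptimal designs exploit this decoupling. In Borrelli and Keviczky (2008), a distributed controller is obtained from one linear quadratic problem. In Jiao, Trentelman and Camlibel (2018), whose setting we adopt, the $\mathcal H_2$ cost of $N$ agents is bounded by $N-1$ times a number obtained from one Riccati inequality. Jiao et al. (2020) extended this to output feedback. Mousavi and Motee (2019) expressed the cost of a given protocol as the sum of a rational function over the Laplacian eigenvalues. For the cost per agent on lattices see Bamieh et al. (2012), and for the joint design of gains and sparse interconnections see Lin et al. (2013). It is natural to hope that a hierarchy of increasingly refined conditions would remove the conservatism of size-independent bounds.

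There has also been work on the limits of computation. Static output feedback stabilization was recently shown to be NP-hard (Löfberg, 2026; Ahmadi et al., 2026) and complete for the existential theory of the reals (Liu, 2026). That problem remains decidable. In graph theory, undecidability was proved for inequalities between subgraph densities by Hatami and Norine (2011), and for neighborhood statistics of sparse graphs by Csóka (2011). The refutation of the Aldous–Lyons conjecture by Bowen et al. (2024, 2025) shows that the attainable neighborhood statistics cannot even be approximated algorithmically; see also Lyons et al. (2025).

In this paper we show that no convergent hierarchy exists for networks of degree at most $d\ge3$, and that the optimal cost of sparse network design is uncomputable as well. Two obstacles separate these statements from the results on neighborhood statistics. First, the designer may use any state feedback gain, and could thereby undo whatever is encoded in the agent. We construct agents for which one explicit gain is nearly globally optimal on all large regular graphs. Second, the cost sees only the eigenvalues of one unlabeled graph. We show that, in every degree $d\ge 3$, finitely many eigenvalue averages can force a labeled structure. Our results concern arbitrary accuracy and agents of unbounded dimension. They do not exclude approximation within a constant factor.

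The paper is organized as follows. Section 2 collects preliminaries, and Section 3 formulates the two problems. Section 4 realizes eigenvalue averages as optimal costs. Section 5 encodes the halting problem in such averages. Section 6 proves the main theorems, and Section 7 concludes.

## 2. Preliminaries

### 2.1 Notation

The Frobenius norm is denoted by $|\cdot|$. An integer $d\ge3$ is fixed throughout, and $\mu:=d(d+1)$. An algorithm *accepts* an input if it halts with the answer yes. On other inputs it may run forever.

### 2.2 Graph Theory

Unless stated otherwise, graphs are finite, simple, undirected and connected, with $N\ge2$ nodes and positive edge weights $a_e$. The Laplacian $\mathcal L$ of $\mathcal G$ has eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$, and we write
$$\langle f\rangle_{\mathcal G}=\frac1N\operatorname{tr}f(\mathcal L)=\frac1N\sum_{i=1}^Nf(\lambda_i).$$
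*Regular* means $d$-regular with unit weights. A regular graph has its spectrum in $[0,2d]$, and satisfies $\langle\lambda\rangle=d$ and $\langle\lambda^2\rangle=\mu$.

Changing one weight by $\Delta$ moves all eigenvalues in the same direction, by $2|\Delta|$ in total. An *edit* inserts or deletes an edge of unit weight or an isolated node. Thus $o(N)$ edits, or weight changes of total size $o(N)$, change $\langle f\rangle$ by $o(1)$ for Lipschitz $f$. The same holds for polynomials if both spectra lie in $[0,2d]$.

Two disjoint regular graphs can be joined into one by a *switch*: delete from each an edge lying on a cycle, say $uv$ and $u'v'$, and insert $uu'$ and $vv'$. A *bead* is a $(d+1)$-clique with one edge removed. The ends of that edge are its *ports*.

**Lemma 1.** *A graph with unit weights can be made regular by $O(1+\sum_v|\deg v-d|)$ edits.*

*Proof.* Delete edges at nodes of degree above $d$ until there are no such nodes. If $\sum_v(d-\deg v)$ is now odd, then $d$ is odd, and we add an isolated node. Pair up the missing edge ends, and attach each pair to the ports of a new bead. Finally, join the components by switches. $\square$

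An $n$-sheeted *cover* of a graph $\mathcal B$ replaces each node by a fibre of $n$ nodes, and each edge by a perfect matching between the two fibres. It need not be connected. Going once around a cycle $\mathcal Z$ of $\mathcal B$ permutes a fibre. We denote the fraction of fixed points of this permutation by $\operatorname{cl}(\mathcal Z)$.

### 2.3 Subgroup Tests

For a free group acting on a nonempty finite set $X$, let $\operatorname{fix}(g)$ be the fraction of points fixed by the word $g$. A *test* consists of a finite set $\Omega$ of words and a family $\mathcal P$ of subsets of $\Omega$. The *value* of an action is the fraction of $x\in X$ with $\{g\in\Omega:gx=x\}\in\mathcal P$.

**Theorem 2** (Bowen et al., 2024, Theorems 7.3 and 7.4; Bowen et al., 2025, Theorem 1.1). *From a Turing machine $M$ one can compute a test over a finitely generated free group with the following properties. If $M$ halts, some finite action has value $1$. Otherwise, the supremum of the values of finite actions is less than $1$.*

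The cited papers use a rational distribution over finitely many such conditions. The conjunction of those with positive probability gives the form above.

## 3. Problem Formulation

We consider $N$ identical agents
$$\dot x_i=Ax_i+Bu_i+E\omega_i,\qquad z_i=Cx_i+Du_i,$$
with disturbances $\omega_i$. An *agent* $\Sigma=(A,B,C,D,E)$ always has rational matrices, has $(A,B)$ stabilizable, and is in standard form: $D^\top C=0$ and $D^\top D=I$. The protocol is $u=(\mathcal L\otimes K)x$. It *synchronizes* the network if $x_i-x_j\to0$ for all $i,j$ whenever $\omega=0$.

The cost $J_{\mathcal G}(K)$ is the squared $\mathcal H_2$ norm from $\omega$ to the output with one component $\sqrt{a_e}(z_i-z_j)$ for each edge $e=ij$. We set $J_{\mathcal G}(K)=\infty$ if the protocol does not synchronize, and $J^*_{\mathcal G}=\inf_KJ_{\mathcal G}(K)$, the infimum being over all real gains. As shown in Jiao et al. (2018), synchronization holds if and only if $A+\lambda_iBK$ is Hurwitz for $i\ge2$, and then
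$$J_{\mathcal G}(K)=\sum_{i=2}^Nf_K(\lambda_i),\qquad f_K(\lambda)=\lambda\int_0^\infty\big|(C+\lambda DK)e^{(A+\lambda BK)t}E\big|^2dt.\tag{1}$$

Let $\mathbb U$ be the class of graphs with at most $d$ neighbors per node and weights in $(0,1]$. Let $\mathbb W$ be the class of graphs with at most $dN/2$ edges and total weight $dN/2$. The total weight has to be fixed because $J^*_{\mathcal G}$ scales linearly with the weights.

**Problem 1.** Given an agent and a rational $\gamma$, decide whether there is a gain $K$ with $J_{\mathcal G}(K)<\gamma N$ for all $\mathcal G\in\mathbb U$.

**Problem 2.** Given an agent and a rational $\gamma$, decide whether there are arbitrarily large $\mathcal G\in\mathbb W$ with $J^*_{\mathcal G}<\gamma N$.

The corresponding optimal costs, and their versions for regular graphs, are
$$\gamma_1=\inf_K\sup_{\mathcal G\in\mathbb U}\frac{J_{\mathcal G}(K)}N\ \ge\ \gamma_1'=\limsup_{\mathcal G\text{ regular}}\frac{J^*_{\mathcal G}}N,\qquad \gamma_2=\liminf_{\mathcal G\in\mathbb W}\frac{J^*_{\mathcal G}}N\ \le\ \gamma_2'=\liminf_{\mathcal G\text{ regular}}\frac{J^*_{\mathcal G}}N,$$
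with limits taken as $N\to\infty$. Note that in $\gamma_1'$ the gain may depend on the graph.

Before addressing these problems, we study how $J^*_{\mathcal G}$ can depend on $\mathcal G$.

## 4. Eigenvalue Averages as Optimal $\mathcal H_2$ Costs

### 4.1 A Family of Agents

Fix rational numbers $k_1,\dots,k_m\in[1,2]$ and $\alpha_0,\alpha_1,b_1,\dots,b_m$, with $m\ge1$. The function
$$\phi(\lambda)=\alpha_0+\alpha_1\lambda+\sum_{j=1}^mb_j\frac{\lambda\,(1-\lambda/(d+1))}{1+k_j\lambda}\tag{2}$$
is Lipschitz on $[0,\infty)$. For rational $\epsilon\in(0,1]$, put
$$F_0=\operatorname{diag}(k_j),\qquad V=(d+1)(\mu F_0^2-I)\ge I,\qquad\Theta=\epsilon V^{-1}\operatorname{diag}(b_j).$$
By the four-square theorem, we can compute $\Gamma\in\mathbb Q^{m\times4m}$ with $\Gamma\Gamma^\top=V$. Let $\Sigma_\epsilon$ be the agent with state $(y,w)$, disturbance $(\omega',\omega'')$, and equations
$$\dot y=u+\omega'+\Gamma\omega'',\qquad\dot w=-w+\Gamma\omega'',\qquad z=(y+\Theta w,\ u).\tag{3}$$

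Every gain can be written as $K(y,w)=-F(y-w)-Hw$, with arbitrary real $m\times m$ matrices $F$ and $H$. It synchronizes if and only if $-F$ is Hurwitz, whatever the graph. In that case, let $Y>0$ solve $F^\top Y+YF=I$, and put $\|U\|^2=\operatorname{tr}(U^\top YU)$. For $\lambda>0$ we have
$$\int_0^\infty|e^{-\lambda Ft}U|^2dt=\frac{\|U\|^2}\lambda,\qquad|(I+\lambda F)^{-1}U|\le\frac{\|U\|}{\sqrt{2\lambda}}.\tag{4}$$
The inequality is the Cauchy–Schwarz inequality applied to $\int_0^\infty e^{-t}e^{-\lambda Ft}U\,dt$.

**Lemma 3.** *Let $-F$ be Hurwitz. Put $\beta_\epsilon=\operatorname{tr}\big(V(I+\Theta+\frac12\Theta^2)\big)$ and $R(\lambda)=(I+\lambda F)^{-1}(I-\lambda H)$. Then*
$$f_K(\lambda)=\operatorname{tr}Y+\lambda^2\|F\|^2+\|(I-\lambda H)\Gamma\|^2+\lambda\beta_\epsilon+\lambda\operatorname{tr}\big(V\Theta R(\lambda)\big).\tag{5}$$

*Proof.* Close the loop with the gain $\lambda K$. The impulse response to $\omega'$ is $w=0$, $y=e^{-\lambda Ft}$. It gives the first two terms.

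The response to $\omega''$ has $w=e^{-t}\Gamma$, and $\xi=y-w$ satisfies $\dot\xi=-\lambda F\xi+(I-\lambda H)w$ with $\xi(0)=0$. Its Laplace transform is
$$\hat\xi(s)=(sI+\lambda F)^{-1}(I-\lambda H)\Gamma/(s+1).$$
Hence $u+y=\dot\xi+\xi=e^{-\lambda Ft}(I-\lambda H)\Gamma$. Since $u=\dot y$ and $y(0)=\Gamma$,
$$\int_0^\infty(|y|^2+|u|^2)\,dt=\int_0^\infty|u+y|^2dt+|\Gamma|^2=\frac{\|(I-\lambda H)\Gamma\|^2}\lambda+\operatorname{tr}V.$$
The remaining part of $\int_0^\infty|z|^2dt$ is
$$\int_0^\infty\big(2\operatorname{tr}(w^\top\Theta(w+\xi))+|\Theta w|^2\big)dt=\operatorname{tr}(V\Theta)+2\operatorname{tr}(\Gamma^\top\Theta\hat\xi(1))+\tfrac12\operatorname{tr}(V\Theta^2).$$
As $2\hat\xi(1)=R(\lambda)\Gamma$, multiplication by $\lambda$ yields (5). $\square$

We use (5) to define $f_K(0)$, so that $J_{\mathcal G}(K)/N=\langle f_K\rangle_{\mathcal G}-f_K(0)/N$.

### 4.2 Optimization over All Gains

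Let $K_0$ be the gain with $F=F_0$ and $H=H_0:=I/(d+1)$. Define
$$c_\epsilon=\mu\operatorname{tr}F_0+d\beta_\epsilon-\epsilon(\alpha_0+d\alpha_1),\qquad\kappa=\max\{d|b|^2,\ (d+1)\mu\operatorname{tr}F_0\}.$$

**Lemma 4.** *Consider $\Sigma_\epsilon$ on weighted graphs with $\langle\lambda\rangle=d$ and $\langle\lambda^2\rangle=\mu+\chi$, where $\chi\ge0$.*

*(a) If $\chi=0$, then $J_{\mathcal G}(K_0)/N\le c_\epsilon+\epsilon\langle\phi\rangle_{\mathcal G}$.*

*(b) If $N\ge2d+2$, then $J^*_{\mathcal G}/N\ge c_\epsilon+\epsilon\langle\phi\rangle_{\mathcal G}-\kappa\big((1+\chi)\epsilon^2+1/N\big)$.*

*(c) Along any sequence with $\epsilon\to0$, $N\to\infty$ and $J^*_{\mathcal G}/N\le c_\epsilon+o(1)$, we have $\chi\to0$.*

*Proof.* Let $K$ be synchronizing, and let $\Phi$ be the average over the spectrum of the sum of the first three terms in (5). Completing the square and using $\mu F_0^2=I+V/(d+1)$ gives
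$$\Phi=\mu\|F_0\|^2+(\mu+\chi)\|F\|^2+\mu\|(H-H_0)\Gamma\|^2+\chi\|H\Gamma\|^2.$$
The Lyapunov equation implies $2\operatorname{tr}(F_0YF)=\operatorname{tr}F_0$. With $\delta^2=\|F-F_0\|^2+\|(H-H_0)\Gamma\|^2$, it follows that
$$\Phi\ge\mu\operatorname{tr}F_0+\mu\delta^2,\qquad\Phi\ge\sqrt{\mu(\mu+\chi)}\,\operatorname{tr}F_0.\tag{6}$$
The first inequality is an equality if $\chi=0$. Taking $K=K_0$ proves (a).

Next, $f_K(0)=\operatorname{tr}((I+V)Y)\le(d+1)\mu\|F_0\|^2\le(d+1)\Phi$. Therefore
$$\frac{J_{\mathcal G}(K)}N\ge\Big(1-\frac{d+1}N\Big)\Phi+d\beta_\epsilon+\big\langle\lambda\operatorname{tr}(V\Theta R)\big\rangle.\tag{7}$$
Let $R_0$ be the function $R$ belonging to $K_0$. It is diagonal, with entries in $[-1,1]$ for all $\lambda\ge0$, and
$$R-R_0=-\lambda(I+\lambda F)^{-1}U,\qquad U=H-H_0+(F-F_0)R_0.$$
Since $V\ge I$, we have $\|U\|\le\sqrt2\,\delta$, so (4) gives $|R-R_0|\le\sqrt\lambda\,\delta$. Replacing $R$ by $R_0$ thus changes the last term of (7) by at most
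$$\epsilon|b|\,\delta\,\langle\lambda^{3/2}\rangle\le\epsilon|b|\,\delta\sqrt{d(\mu+\chi)}\le\frac\mu2\delta^2+\frac{d(\mu+\chi)}{2\mu}\epsilon^2|b|^2.$$
For $N\ge2d+2$, the first inequality in (6) absorbs the term $\mu\delta^2/2$. This proves (b).

Finally, (4) gives $\lambda|R|\le\sqrt{\lambda/2}\,\|(I-\lambda H)\Gamma\|$. The last term of (7) is therefore at most $\epsilon|b|\sqrt{d\Phi/2}$ in modulus. Under the assumptions of (c), nearly optimal gains consequently satisfy $\Phi\le\mu\operatorname{tr}F_0+o(1)$. The second inequality in (6) then forces $\chi\to0$. $\square$

The following theorem shows that optimization of the gain leaves room for an arbitrary dependence on the spectrum.

**Theorem 5.** *Given a rational polynomial $p$ and a rational $\eta>0$, one can compute data (2) with $|\phi-p|<\eta$ on $[0,2d]$. For the resulting agents $\Sigma_\epsilon$ and every regular graph with $N\ge2d+2$,*
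$$c_\epsilon+\epsilon(\langle p\rangle_{\mathcal G}-\eta)-\kappa\Big(\epsilon^2+\frac1N\Big)\le\frac{J^*_{\mathcal G}}N\le\frac{J_{\mathcal G}(K_0)}N\le c_\epsilon+\epsilon(\langle p\rangle_{\mathcal G}+\eta).$$

*Proof.* By partial fractions, the span of the functions (2) contains $1/(1+k\lambda)$ for every rational $k\in[1,2]$. Suppose that a finite signed measure $\nu$ on $[0,2d]$ annihilates these functions. Then the analytic function $k\mapsto\int(1+k\lambda)^{-1}d\nu$ vanishes for all $k>-1/(2d)$. Its expansion at $k=0$ shows that all moments of $\nu$ vanish, so $\nu=0$.

Hence the functions (2) are dense in $C[0,2d]$. Suitable data are found by enumeration, since the inequality $|\phi-p|<\eta$ can be checked by Sturm's theorem. The bounds follow from Lemma 4. $\square$

**Remark 6.** Take two sequences of regular graphs of growing size with different limiting eigenvalue distributions. By Theorem 5, each has a strictly smaller asymptotic optimal cost per agent than the other for some agent.

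## 5. Encoding Computations in Eigenvalue Averages

In this section we first translate tests into equations for covers. We then show that eigenvalue averages can force a regular graph to encode such a cover.

### 5.1 From Tests to Covers

**Lemma 7.** *From a Turing machine $M$ one can compute a regular graph $\mathcal B$ with at least nine edges, and a finite system $\mathcal E$ of rational affine equations in the numbers $\operatorname{cl}(\mathcal Z)$, such that:*

*(a) if $M$ halts, then arbitrarily large connected covers of $\mathcal B$ satisfy $\mathcal E$;*

*(b) if a sequence of covers satisfies $\mathcal E$ up to $o(1)$, then $M$ halts.*

*Proof.* Take $(\Omega,\mathcal P)$ from Theorem 2. We first express its value through fixed points of single words, using a sign-flip involution as in Bowen et al. (2024). Expand the indicator of $\mathcal P$ as
$$1_{\mathcal P}(T)=\sum_{U\subseteq\Omega}\pi_U(-1)^{|U\cap T|},\qquad\pi_U\in\mathbb Q.$$
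Add generators $j$ and $t_g$ for $g\in\Omega$, and one spare generator. Let $t_U=\prod_{g\in U}t_g$, in any fixed order. Impose, for all $g\in\Omega$,
$$\begin{gathered}\operatorname{fix}(j)=0,\quad\operatorname{fix}(j^2)=1,\quad\operatorname{fix}(t_g)+\operatorname{fix}(jt_g)=1,\\ \operatorname{fix}(gt_g)=0,\quad\operatorname{fix}(g)+\operatorname{fix}(t_g)=1,\quad\sum_U\pi_U\big(2\operatorname{fix}(t_U)-1\big)=1.\end{gathered}\tag{8}$$

An action on $X$ of value $1$ gives a solution on $X\times\{\pm1\}$. Let $j$ flip the sign, and let $t_g$ flip it exactly over the points fixed by $g$. Take many disjoint copies and let the spare generator act as a single cycle. This gives arbitrarily large transitive solutions.

Conversely, suppose that (8) holds up to $o(1)$. A point fixed by both $t_g$ and $jt_g$ is fixed by $j$. A point fixed by both $g$ and $t_g$ is fixed by $gt_g$. So all but a fraction $o(1)$ of the points $x$ satisfy $jx\ne x=j^2x$ and $t_gx\in\{x,jx\}$, and are fixed by exactly one of $g$ and $t_g$. If both $x$ and $jx$ have these properties, then each $t_g$ preserves $\{x,jx\}$, and swaps its elements exactly when $gx=x$. The last equation in (8) now says that the value tends to $1$. Hence $M$ halts.

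We next construct $\mathcal B$. Let $W$ be a ball in the enlarged free group containing all generators and all words in (8). Take three disjoint paths with $2|W|-2$ nodes each. For every $g\in W$, add an edge $\mathsf a_g$ from the first path to the second, an edge $\mathsf b_g$ from the second to the third, and an edge $\mathsf c_g$ from the first to the third. Attach one of these edges to each inner node. Attach two, leading to different paths, to each end node. The result is a simple connected cubic graph.

Let $\mathcal B$ be its Cartesian product with the $(d-3)$-dimensional cube, and fix one copy of the cubic graph in $\mathcal B$. In this copy, let $\mathcal Z(f,g,g')$ be the cycle formed by $\mathsf a_f,\mathsf b_g,\mathsf c_{g'}$ and path edges. The system $\mathcal E$ consists of
$$\operatorname{cl}\mathcal Z(f,g,gf)=1\qquad(f,\,g,\,gf\in W),$$
together with (8), in which each $\operatorname{fix}(g)$ is replaced by $\operatorname{cl}\mathcal Z(g,1,1)$.

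For (a), take a transitive solution of (8). Lift $\mathsf a_g,\mathsf b_g,\mathsf c_g$ by the action of $g$, and all other edges by the identity.

For (b), number the sheets so that the tree formed by the paths, $\mathsf a_1$ and $\mathsf b_1$ lifts by the identity. Identify each edge with its permutation, and write $\approx$ for agreement outside a fraction $o(1)$ of the sheets. Then $\mathsf b_g\mathsf a_f\approx\mathsf c_{gf}$. Taking $f=1$ or $g=1$ gives $\mathsf a_g\approx\mathsf b_g\approx\mathsf c_g$, and so $\mathsf a_g\mathsf a_f\approx\mathsf a_{gf}$. Let each generator $s$ act by $\mathsf a_s$. By induction on word length, each $g\in W$ acts by a permutation $\approx\mathsf a_g$. This action satisfies (8) up to $o(1)$. $\square$

### 5.2 Beaded Graphs

Call a function on regular graphs a *trace* if it has the form $\operatorname{tr}p(\mathcal L)$ for a rational polynomial $p$. Let $\mathcal A=dI-\mathcal L$. The numbers $n_\triangle$ of triangles and $n_\square$ of 4-cycles are traces, because $\operatorname{tr}\mathcal A^3=6n_\triangle$ and $\operatorname{tr}\mathcal A^4=8n_\square+d(2d-1)N$.

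A *junction* is a $d$-clique, all of whose nodes are called ports. A regular graph is *beaded* if its nodes are partitioned into *blocks*, each inducing a junction or a bead. The edges between blocks then form a perfect matching of the ports. For $d=3$, this is the structure of claw-free cubic graphs described by Oum (2011).

The next lemma detects this structure by a single trace. For related inequalities between triangles and 4-cycles, see Harangi (2013).

**Lemma 8.** *Let $\mathcal G$ be regular with $N>d+1$, and put*
$$\Xi=8n_\square-3(3d-5)n_\triangle+(d+1)\tbinom{d-1}2N.$$
*Then $\Xi\ge0$, and $\mathcal G$ can be made beaded by $O(\Xi)$ edits. If $\mathcal G$ is beaded and no two blocks are joined by more than one edge, then $\Xi=0$.*

*Proof.* For a node $v$, let $f$ be the number of non-adjacent pairs of its neighbors. Let $n_i$ be the number of triples of its neighbors containing exactly $i$ such pairs. Let $q$ be the number of induced 4-cycles of $\mathcal G$. Counting 4-cycles by their number of chords gives $8n_\square=8q+\sum_v(4n_1+6n_0)$. We also have
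$$3n_\triangle=\sum_v\Big(\tbinom d2-f\Big),\qquad\sum_{i=0}^3n_i=\tbinom d3,\qquad n_1+2n_2+3n_3=(d-2)f.$$
Eliminating $n_0$ and $n_2$ yields
$$\Xi=8q+\sum_v\sigma_v,\qquad\sigma_v=f+n_1+3n_3-(d-1).$$

Since $\mathcal G$ is connected and $N>d+1$, the node $v$ has non-adjacent neighbors $a$ and $b$. Each of its other $d-2$ neighbors is non-adjacent to one of them, or forms with them a triple counted by $n_1$. Thus $f+n_1\ge d-1$, with strict inequality if some non-adjacent pair is disjoint from $\{a,b\}$. So $\sigma_v\ge0$. If $\sigma_v=0$, the non-adjacent pairs intersect pairwise and $n_3=0$. They then have a common node, and $v$ lies in a $d$-clique. Hence at most $\Xi$ nodes lie in no $d$-clique.

Two distinct $d$-cliques that intersect share $d-1$ nodes, and their union is a bead. A $d$-clique that meets a bead contains one of its non-port nodes, and so lies inside it. The nodes covered by $d$-cliques are therefore partitioned into beads and junctions. Replace every other node by a $d$-clique, attaching one of its old edges to each new node. The result is beaded.

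Under the last hypothesis of the lemma, $q=0$. Moreover, $(f,n_1,n_3)$ equals $(d-1,0,0)$ at ports and $(1,d-2,0)$ at other nodes. So $\Xi=0$. $\square$

Every triangle of a beaded graph lies in a block. The numbers $n_{\rm j}$ of junctions and $n_{\rm b}$ of beads therefore satisfy
$$N=dn_{\rm j}+(d+1)n_{\rm b},\qquad n_\triangle=\tfrac16(d-1)(d-2)\big(dn_{\rm j}+(d+3)n_{\rm b}\big).$$
Solving these equations defines $n_{\rm j}$ and $n_{\rm b}$ as traces on all regular graphs.

A beaded graph with a junction has a *skeleton* $\mathcal H$. This is the $d$-regular multigraph, loops allowed, whose nodes are the junctions and whose edges are the strings of beads between them. The *size* of an edge is its number of beads, which may be zero.

A *closed walk* of length $k$ is a sequence $(e_1,\dots,e_k)$ of cyclically consecutive oriented edges. A *reversal* is an index $i$, taken modulo $k$, for which $e_{i+1}$ is $e_i$ reversed. We write $r$ for the number of reversals and $\ell$ for the sum of the sizes of $e_1,\dots,e_k$.

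The next formula is modeled on the trace formula for quantum graphs (Kottos and Smilansky, 1999). Its use to recover edge lengths follows Gutkin and Smilansky (2001).

**Lemma 9.** *There are computable series $\theta=s^2+\cdots$, $\tau=(d-1)s^3+\cdots$, $\psi_{\rm j}$ and $\psi_{\rm b}$ in $\mathbb Q[[s]]$, depending only on $d$, with the following property. For every beaded graph with a junction, the series*
$$Z:=\sum_{i\ge1}\frac{s^i}i\operatorname{tr}\mathcal A^i+n_{\rm j}\psi_{\rm j}+n_{\rm b}\psi_{\rm b}$$
*satisfies*
$$Z=\sum_{\text{closed walks in }\mathcal H}\frac1k\,\theta^k\,\tau^\ell\,(1+\tau)^{k-r}\big(-(d-2)\tau\big)^r.\tag{9}$$

*Proof.* Put $x=1/s$. Let $\mathcal A_0$ be the adjacency matrix of the disjoint blocks, $\mathcal R$ the compression of $(xI-\mathcal A_0)^{-1}$ to the ports, and $\Pi$ the permutation matrix of the matching. Then
$$\det(I-s\mathcal A)=\det(I-s\mathcal A_0)\det(I-\mathcal R\Pi).$$
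On each block, $\mathcal R$ has one eigenvalue on the constant vectors and one on their orthogonal complement. Written as $1/(x+c)$, these have $c=1-d$ and $c=1$ for a junction, and $c=-2(d-1)/(x-d+2)$ and $c=0$ for a bead.

Let $\rho=s+(d-1)s^3+\cdots$ be the series determined recursively by
$$(1-(d-1)s)(\rho-s)(1-s\rho)=(d-1)s^2(1-s)\rho.$$
With $P=x\rho-1$ and $Q=x-\rho$, this equation reads
$$(x-d+1)PQ=(d-1)(x-1)\rho.\tag{10}$$
We will also use the identities
$$P+Q=(x-1)(1+\rho),\qquad\rho Q-P=1-\rho^2,\qquad x(P+\rho Q)=PQ+(x^2-1)\rho.$$

Put $S=(I-\rho\mathcal R)^{-1}(\mathcal R-\rho I)$. Since $\Pi^2=I$,
$$(I-\rho\mathcal R)(I-S\Pi)=(I-\mathcal R\Pi)(I+\rho\Pi).$$
The determinants of $I-s\mathcal A_0$, $I-\rho\mathcal R$ and $I+\rho\Pi$ have logarithms that are linear in $(n_{\rm j},n_{\rm b})$. We can therefore choose $\psi_{\rm j}$ and $\psi_{\rm b}$ such that $Z=-\log\det(I-S\Pi)$.

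The eigenvalues of $S$ are $-(P+c\rho)/(Q+c)$. Put $\tau=P/Q$. The third identity and (10) give $(x-d+2)PQ=(d-1)(P+\rho Q)$. This says that the eigenvalues on a bead are $\tau$ and $-\tau$. So on a bead, $S$ has diagonal entries $0$ and off-diagonal entries $\tau$.

On a junction, with $\Delta=(Q-d+1)(Q+1)$, the off-diagonal entries are $(1-\rho^2)/\Delta=:(1+\tau)\theta$. By (10), the diagonal entries are
$$-\frac{PQ-(d-1)\rho-(d-2)P}{\Delta}=-\frac{(d-2)P(1-\rho)}{(x-1)\Delta}=-(d-2)\tau\theta.$$

The submatrix of $S\Pi$ on the bead ports is nilpotent, because beads only transmit and every string ends at a junction. Eliminating it by a Schur complement gives $\det(I-S\Pi)=\det(I-T)$, where $T$ is indexed by the oriented edges of $\mathcal H$. A step of $T$ has a factor $\tau$ for each bead passed, followed by $-(d-2)\tau\theta$ for a reversal and $(1+\tau)\theta$ otherwise. Expanding $-\log\det(I-T)=\sum_k\operatorname{tr}T^k/k$ proves (9). $\square$

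The first formula in Lemma 9 defines $Z$ for all regular graphs, and each of its coefficients is a trace. The term of a walk in (9) has *order* $2k+3\ell+3r$ in $s$, and its leading coefficient has sign $(-1)^r$.

### 5.3 Forcing a Cover

**Theorem 10.** *From a Turing machine $M$ one can compute finitely many rational polynomials $p_i$ such that:*

*(a) if $M$ halts, then there are arbitrarily large regular graphs with $\langle p_i\rangle_{\mathcal G}=0$ for all $i$;*

*(b) otherwise, some rational linear combination $p$ of the $p_i$ satisfies $\liminf\langle p\rangle_{\mathcal G}\ge2$ over regular graphs with $N\to\infty$.*

*Proof.* Take $\mathcal B$ and $\mathcal E$ from Lemma 7. Number the edges of $\mathcal B$ by *colors* $c=1,\dots,h$, where $h\ge9$. Put
$$\ell_0=(h+1)^{h+1},\qquad\ell_c=\ell_0+(h+1)^c\le1.1\,\ell_0.$$
An edge of a skeleton has color $c$ if its size is $\ell_c$. A closed walk along colored edges has *type* $(\mathbf m,r)$ if it uses color $c$ exactly $m_c$ times and has $r$ reversals. Its order is
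$$k(3\ell_0+2)+3\Big(r+\sum_cm_c(h+1)^c\Big),\qquad k=\sum_cm_c.$$

By uniqueness of expansions in base $h+1$, the types with $1\le k\le h$ and $0\le r\le k$ have distinct orders. These orders are smaller than those of all longer colored walks. If all edges are colored, the number $w(\mathbf m,r)$ of closed walks of each such type is therefore obtained from the coefficients of $Z$ by solving a fixed triangular system. This solution defines $w(\mathbf m,r)$ as a trace on all regular graphs. For a beaded graph whose skeleton has $o(N)$ uncolored edges, it equals the true count up to $o(N)$.

Let $n$ denote the trace $dn_{\rm j}/(2h)$. We impose the following conditions.

1. $\Xi=0$.
2. $n_{\rm b}=n\sum_c\ell_c$.
3. $Z\equiv n(d-2)^2\theta^2\sum_c\tau^{2\ell_c+2}\pmod{s^{8\ell_0}}$.
4. $w(\mathbf m,r)=0$ for each type with $k=6$ that is not the type of a closed walk in $\mathcal B$.
5. The equations $\mathcal E$ hold after multiplying them by $n$ and replacing $n\operatorname{cl}(\mathcal Z)$ by $w(\mathbf 1_{\mathcal Z},0)/(2|\mathcal Z|)$.

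Here $\mathbf 1_{\mathcal Z}$ is the indicator vector of the edges of $\mathcal Z$, and $|\mathcal Z|$ is their number. These conditions form a computable finite list of equations $\operatorname{tr}p_i(\mathcal L)=0$.

Suppose that $M$ halts. Take a connected cover satisfying $\mathcal E$ as skeleton, with size $\ell_c$ on the lifts of edge $c$. Then $n$ is the number of sheets. The only closed walks with $k\le2$ run back and forth along an edge, and longer walks have order above $9\ell_0$. This gives condition 3. Condition 1 follows from Lemma 8, and the others hold by construction. This proves (a).

For (b), we first show that $M$ halts whenever a sequence of regular graphs with $N\to\infty$ satisfies all conditions up to $o(N)$.

*Step 1: the graphs are beaded.* By condition 1 and Lemma 8, we may assume this after $o(N)$ edits. By condition 2, $n/N$ tends to a limit $\nu_0>0$. Pass to a subsequence along which, for every $(k,\ell,r)$, the number of closed walks with these parameters, divided by $N$, has a limit $\nu(k,\ell,r)$. The edges of size $\ell$ then have limiting density $\varepsilon_\ell=\nu(2,2\ell,2)/2$.

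*Step 2: almost all edges have size at least $\ell_0$.* Consider a walk with $k\ge3$ and $r\ge1$. Deleting the two edges at a reversal lowers $k$ and increases neither $\ell$ nor $r$. Each shorter walk arises from boundedly many longer ones. Hence, among the triples with $\nu>0$, those of least order have $r=0$ or $k=r=2$. Their leading coefficients are positive and cannot cancel.

By condition 3, no triple with $\nu>0$ therefore has order below $6\ell_0+10$. Running back and forth along an edge of size $\ell$ has order $6\ell+10$. Thus $\varepsilon_\ell=0$ for $\ell<\ell_0$.

*Step 3: almost all edges are colored.* By Step 2, triples with $k\ge3$ and $\nu>0$ have order above $9\ell_0$. So $\lim Z/N\equiv\theta P_1(\tau)+\theta^2P_2(\tau)$ modulo $s^{8\ell_0}$, where $P_1$ is a power series and
$$P_2(\tau)=(d-2)^2\sum_\ell\varepsilon_\ell\,\tau^{2\ell+2}+\frac{(1+\tau)^2}2\sum_\ell\nu(2,\ell,0)\,\tau^\ell.$$
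The series $\theta\tau^i$ and $\theta^2\tau^i$ have pairwise distinct orders $3i+2$ and $3i+4$. Let $i_0=2\max_c\ell_c+3$, so that $3i_0+4<8\ell_0$. By condition 3, $P_2$ agrees with $\nu_0(d-2)^2\sum_c\tau^{2\ell_c+2}$ through degree $i_0$.

In particular, its odd coefficients vanish through that degree. Since $\nu\ge0$, this forces $\nu(2,\ell,0)=0$ for all $\ell\le i_0$. Hence $\varepsilon_{\ell_c}=\nu_0$ for every color $c$. The skeleton has exactly $hn$ edges, so all but $o(N)$ of them are colored.

*Step 4: the skeleton is almost a cover.* Call a node *good* if it is at distance more than $6$ from all uncolored edges and from all closed walks of a type excluded by condition 4. All but $o(N)$ nodes are good.

At a good node, go out and back along any three edge ends. This walk has $k=6$ and $r=3$, so its type occurs in $\mathcal B$. In a graph of maximum degree two, every closed walk has an even number of reversals. The three colors must therefore be distinct edges at a common node of $\mathcal B$. As $\mathcal B$ is simple, the $d$ colors at a good node are exactly the edges at a unique node $u$ of $\mathcal B$. Let $X_u$ be the set of good nodes belonging to $u$.

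An edge of color $c=uv$ cannot join two nodes of $X_u$. Otherwise there would be a walk with colors $c',c,c'$, where $c'$ is another edge at $u$. Going along it and back uses $c'$ four times and $c$ twice, with $r=2$. In $\mathcal B$, a closed walk with these multiplicities reaches the ends of a two-edge path three times, so it has $r\ge3$. This contradicts goodness.

Thus the edges of color $c=uv$ match $X_u$ with $X_v$, apart from $o(N)$ nodes. Since $\mathcal B$ is connected, all sets $X_u$ have size $n+o(N)$. Trim them to equal size and complete the matchings. We obtain a cover that differs from the skeleton in $o(N)$ nodes and edges. By condition 5 and $\nu_0>0$, these covers satisfy $\mathcal E$ up to $o(1)$. By Lemma 7, $M$ halts.

*Step 5: separation.* Let $\mathcal M$ be the compact set of limit points of the vectors $(\langle p_i\rangle_{\mathcal G})_i$ as $N\to\infty$. Given large regular graphs with $N$ and $N'$ nodes, join $N'$ copies of the first and $N$ copies of the second by $N+N'-1=o(NN')$ switches. This shows that $\mathcal M$ is closed under midpoints, hence convex. If $M$ does not halt, then $0\notin\mathcal M$ by Steps 1–4. Some rational linear functional is then at least $2$ on $\mathcal M$. This proves (b). $\square$

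## 6. Undecidability of Distributed $\mathcal H_2$ Optimal Control

We now combine the two previous sections. The first theorem concerns guarantees on unknown networks.

**Theorem 11.** *Fix $d\ge3$. No algorithm accepts every pair $(\Sigma,\gamma)$ with $\gamma_1<\gamma$ while accepting no pair with $\gamma_1'>\gamma$. This holds already for agents of the form (3).*

*Proof.* Suppose that such an algorithm exists, and let $M$ be a Turing machine. For each rational linear combination $p$ of the polynomials in Theorem 10, apply Theorem 5 with $\eta=1/2$. Run the algorithm in parallel on all resulting pairs $(\Sigma_\epsilon,c_\epsilon-\epsilon)$ with rational $0<\epsilon\le1/(4\kappa)$. We show that some pair is accepted if and only if $M$ does not halt. This is impossible, since the non-halting machines are not recursively enumerable.

If $M$ halts, Theorems 5 and 10(a) give $\gamma_1'\ge c_\epsilon-\frac34\epsilon$ for every pair. So no pair is accepted.

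If $M$ does not halt, take the negative of the polynomial in Theorem 10(b). Then $\limsup\langle\phi\rangle\le-3/2$ over regular graphs. By (5), $f_{K_0}=q_\epsilon+\epsilon\phi$, where $q_\epsilon$ is a quadratic polynomial whose average on regular graphs is $c_\epsilon$. As $\epsilon\to0$, it tends to
$$\tfrac12\operatorname{tr}F_0^{-1}+\tfrac12\lambda^2\operatorname{tr}F_0+\tfrac12\Big(1-\frac\lambda{d+1}\Big)^2\operatorname{tr}(VF_0^{-1})+\lambda\operatorname{tr}V.$$
All three coefficients of this limit are positive. So for small $\epsilon$, the coefficients of $q_\epsilon$ are positive and $f_{K_0}$ is increasing on $[0,2d]$.

Given $\mathcal G\in\mathbb U$, raise all weights to $1$ and add edges for as long as the degree bound allows. Call the result $\mathcal G^+$. No eigenvalue decreases, and the first two moments of $\mathcal G^+$ are at most $d$ and $\mu$. Hence
$$\frac{J_{\mathcal G}(K_0)}N\le c_\epsilon+\epsilon\langle\phi\rangle_{\mathcal G^+}-\frac{f_{K_0}(0)}N.\tag{11}$$
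The nodes of $\mathcal G^+$ of degree below $d$ are pairwise adjacent, so there are at most $d$ of them. By Lemma 1, $\mathcal G^+$ is within $O(1)$ edits of a regular graph. There is thus an $N_0$, independent of $\epsilon$, such that $\langle\phi\rangle_{\mathcal G^+}\le-5/4$ whenever $N\ge N_0$.

The number $f_{K_0}(0)$ is positive and independent of $\epsilon$. So for small $\epsilon$, the right side of (11) is at most $c_\epsilon-\frac54\epsilon$ for $N<N_0$ as well. Then $\gamma_1<c_\epsilon-\epsilon$, and the pair is accepted. $\square$

The second theorem concerns the joint design of graph, weights and gain.

**Theorem 12.** *Fix $d\ge3$. No algorithm accepts every pair $(\Sigma,\gamma)$ with $\gamma_2>\gamma$ while accepting no pair with $\gamma_2'<\gamma$. This holds already for agents of the form (3).*

*Proof.* Proceed as before, now with the pairs $(\Sigma_\epsilon,c_\epsilon+\epsilon)$. If $M$ halts, then $\gamma_2'\le c_\epsilon+\epsilon/2$ for every pair, so none is accepted.

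If $M$ does not halt, take $p$ from Theorem 10(b). Then $\liminf\langle\phi\rangle\ge3/2$ over regular graphs. Suppose that $\gamma_2\le c_\epsilon+\epsilon$ along a sequence $\epsilon\to0$. Choose graphs $\mathcal G\in\mathbb W$ with $N\ge\epsilon^{-2}$ and
$$J^*_{\mathcal G}/N\le c_\epsilon+\epsilon+\epsilon^2.\tag{12}$$
Let $d_v$ denote the weighted degrees and $n_{\rm e}$ the number of edges. Since $\sum_ea_e=dN/2$, we have $\langle\lambda\rangle=d$ and $\langle\lambda^2\rangle=\mu+\chi$, where
$$N\chi=\sum_v(d_v-d)^2+2\sum_e(a_e-1)^2+(dN-2n_{\rm e}).$$
All three terms are nonnegative, and Lemma 4(c) gives $\chi\to0$. By the Cauchy–Schwarz inequality, $\sum_e|a_e-1|=o(N)$ and
$$\sum_v|\deg v-d|\le\sum_v|d_v-d|+2\sum_e|a_e-1|=o(N).$$
Resetting the weights to $1$ and applying Lemma 1 therefore produces a regular graph, and changes $\langle\phi\rangle$ by $o(1)$. So $\langle\phi\rangle_{\mathcal G}\ge3/2-o(1)$.

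Lemma 4(b) now gives $J^*_{\mathcal G}/N\ge c_\epsilon+\epsilon(3/2-o(1))$, which contradicts (12). Hence $\gamma_2>c_\epsilon+\epsilon$ for small $\epsilon$, and that pair is accepted. Again we have enumerated the non-halting machines, which is impossible. $\square$

**Corollary 13.** *For every fixed $d\ge3$, the following hold, already for agents of the form (3).*

*(a) Problems 1 and 2 are undecidable.*

*(b) For none of $\gamma_1,\gamma_1',\gamma_2,\gamma_2'$ is there an algorithm that, given an agent and a rational $\eta>0$, computes it within $\eta$.*

*(c) Suppose that an algorithm produces, for each agent, a sequence of rational upper bounds on $\gamma_1$. Then for some agent the infimum of these bounds is strictly larger than $\gamma_1$.*

*Proof.* All four numbers are finite for the agents (3), since $f_{K_0}$ is bounded on $[0,2d]$. The positive answers of a decision procedure for Problem 1 would contradict Theorem 11. The negative answers of one for Problem 2 would contradict Theorem 12. If (b) or (c) failed, we could refine the approximation until it certifies the relevant strict inequality with $\gamma$, and accept at that moment. This would contradict the same theorems. $\square$

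Part (c) applies to every effective hierarchy of Riccati, linear matrix inequality or sum-of-squares conditions, regardless of its running time.

**Remark 14.** Some restriction on the accuracy is necessary. Let $\bar\gamma=\inf_K\sup_{0<\lambda\le2d}f_K(\lambda)$, where $A+\lambda BK$ is required to be Hurwitz on the whole interval. This number, possibly infinite, is computable by quantifier elimination. By (1), $\gamma_1\le\bar\gamma$. The complete bipartite graph on $d+d$ nodes with weights $\lambda/(2d)$ lies in $\mathbb U$ and has the eigenvalue $\lambda$. Hence $\bar\gamma\le2d\,\gamma_1$.

## 7. Conclusion

We have studied the optimal $\mathcal H_2$ cost per agent under static diffusive state feedback. On large regular graphs, this cost reproduces any polynomial eigenvalue average to any accuracy, after an affine rescaling. For every fixed $d\ge3$, neither the best guarantee over networks of degree at most $d$ nor the best asymptotic cost with $d/2$ links per agent can be computed to arbitrary accuracy. Every algorithmic method that certifies one cost per agent for all networks of degree at most $d$ is therefore conservative for some agent.

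Our agents have unbounded state and input dimensions, and the cost differences that encode halting are small. We have not settled whether the results persist in a fixed dimension, at a fixed relative accuracy, or for dynamic protocols.
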